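# Supervised Topic Modeling without Anchor Words: Identifiability, Optimal Estimation and Statistical Inference

Claude

*Autonomous unpublished manuscript*

**Summary.** Guarantees for supervised topic models rest on a condition, such as anchor words or a Dirichlet prior, under which the words alone determine the topics. This paper shows that the log-contrast generalized linear model needs no such condition. For any topic matrix of full rank and any non-singular distribution of topic weights, the labels identify the regression vector and, up to scale, the weight of every topic that affects the response. We prove a global inverse inequality with a dimension-free constant. It yields an estimator whose risk is of order $sK\log n/n$ for $n$ labels, $K$ topics and $s$ nonzero coefficients, which is minimax optimal up to the logarithm. Individual coefficients admit confidence intervals of length $O(n^{-1/2})$, the same order as if the topic weights were observed. We also determine the minimax rate for the topic matrix when unlabeled documents are available.

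*Keywords:* Supervised topic modeling, anchor words, identifiability, minimax optimality, confidence intervals, semi-supervised learning

## 1. Introduction

Topic models represent each document as a mixture of a few word distributions (Hofmann, 1999). When documents carry ratings or class labels, one wants to know which topics drive the label, and by how much. Supervised topic models were introduced in the hope that the labels would help to find those topics (Blei and McAuliffe, 2007).

In the existing theory, the labels play no part in identifying the topics. Wu, Zhang and Cai (2024) proposed a log-contrast generalized linear model (GLM) for the label and developed minimax rates and confidence intervals for it. They first learn the topics from the words, assuming that each topic has an anchor word, which occurs in no other topic. Without some such condition, no amount of text determines the topics.

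This paper shows that in their model the labels can do the work of the anchor words.

### 1.1. Problem Formulation

A document has topic weights $W\in\mathbb R^K$, drawn from an unknown law $G$ on the simplex. Given $W$, its $N$ words are drawn independently from $D^*=AW$, where the columns of $A\in\mathbb R^{p\times K}$ are probability vectors. Given $W$, its label $y$ is independent of the words and has density

$$\exp\Big\{\frac{y\eta-\psi(\eta)}{\tau}\Big\},\qquad \eta=\alpha+\sum_{k=1}^K\beta_k\log W_k,\qquad \mathbf 1^\top\beta=0, \tag{1}$$

with respect to a base measure. We assume that $\psi$ is finite on $\mathbb R$ with $\psi''>0$, which covers linear, logistic and Poisson regression. This is the model of Wu et al. (2024), with an intercept and random weights. Topic $k$ is called *active* if $\beta_k\ne0$.

We observe $n$ labeled documents and $m$ auxiliary documents, all independent. The auxiliary documents need no labels; a fully labeled corpus can simply be split in two.

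The difficulty is that $AW=(AB^{-1})(BW)$. If $A$ and $W$ have entries bounded away from zero, every matrix $B$ near the identity with $\mathbf 1^\top B=\mathbf 1^\top$ gives another topic model that generates the same text. A predictor linear in $W$ does not resolve this, since $\beta^\top W=(B^{-\top}\beta)^\top BW$. The logarithms in (1) do resolve it. They are singular on the faces of the true simplex, and these faces can be located from the regression function even if no document comes near them.

### 1.2. Methods, Main Results, and Our Contribution

None of our results uses anchor words, nearly pure documents, a scattering condition or a parametric law for $W$.

1. **Identifiability.** The labels identify $\beta$ and, up to scale, the weights of the active topics. They identify $A$ when all topics are active. With at least three active topics, the link function need not be known (Theorem 2.1).
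2. **Stability.** The parameter error is at most a constant times the prediction error. The inequality is global, needs no lower bound on the coefficients, and has a constant free of $K$, $s$ and $p$ (Theorem 2.2). This is the main technical result.
3. **Optimal estimation.** The coefficients and active topics are jointly estimable with squared error $sK\log n/n$, and the order $sK/n$ cannot be improved (Theorems 4.1 and 4.2). The number of labels required does not depend on the vocabulary size.
4. **Inference.** Each estimated coefficient is asymptotically normal with variance of order $1/n$, also when $K$ grows as a small power of $n$. Hence $\beta$ is estimated at the rate $s/n$ of an oracle who observes $W$ and knows the support (Theorem 5.1).
5. **Semi-supervised learning.** For fixed $K$ with all topics active, the minimax $\ell_1$ rate for $A$ is $\sqrt{p/(mN)}+n^{-1/2}$ (Theorem 6.1). Wu et al. (2024) left the semi-supervised setting for future work.

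The method compresses documents to $K$ dimensions, in an arbitrary basis. It then fits the coefficients and the basis together by a corrected likelihood.

### 1.3. Related Work

Unsupervised guarantees are available under anchor words (Arora et al., 2012; Bing et al., 2020; Wu et al., 2023; Ke and Wang, 2024), anchor documents (Klopp et al., 2023), sufficient scattering (Huang et al., 2016; Chen et al., 2023) and Dirichlet weights (Anandkumar et al., 2012; Nguyen and Ho, 2026). Each of these conditions identifies $A$ from the text. We consider models in which the text does not identify it.

For supervised models, Wang and Zhu (2014) and Jiang (2026) treat Dirichlet weights and a response linear in $W$. Jiang (2026) obtains root-$n$ inference in fixed dimensions, and also uses a spectral compression of the vocabulary. Battaglia et al. (2024) correct the bias of regression on estimated topic weights when $\sqrt n/N$ is bounded. Shi et al. (2022) study log-contrast regression on observed counts, where there is no topic matrix. Ke et al. (2019) use the response as a proxy for the weight in a two-topic model.

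Several of our ingredients have precedents. Auxiliary variables are used for identification in nonlinear independent component analysis (Hyvärinen et al., 2019). Theorem 2.1(a) is an instance of the uniqueness of sums of ridge functions (Diaconis and Shahshahani, 1984; Yuan, 2011). Recovering ridge directions from derivatives or by integration by parts is familiar from shallow networks (Janzamin et al., 2015; Fornasier et al., 2021). Those methods need the input density or query access, whereas we integrate by parts only in the proof, with operators chosen to annihilate the true model. Our objective is a corrected likelihood in the sense of Nakamura (1990), built from the Taylor estimator of Koltchinskii and Li (2023).

### 1.4. Organization

Section 2 treats identifiability and stability, and Section 3 defines the estimator. Section 4 gives upper and lower bounds, Section 5 confidence intervals, and Section 6 the semi-supervised rate. Section 7 discusses limitations. All proofs are in the Supplement that follows it.

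### 1.5. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of absolute entries. The $k$th singular value of a matrix is $\sigma_k(\cdot)$, and the $k$th basis vector is $e_k$. The rows of a matrix $B$ are $b_j^\top$. Put $x=KW$ and $f(x)=\alpha+\sum_k\beta_k\log x_k$, so that $\eta=f(x)$. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the GLM family and on the constant $M$ of Section 2.2.

## 2. Identifiability

### 2.1. What the Labels Identify

Call a specification $(A,G,\alpha,\beta)$ *regular* if $A$ has full column rank, $W$ has positive entries almost surely, and $G$ is not singular with respect to Lebesgue measure on the simplex. The first result concerns the law of $(D^*,y)$. Finite documents are treated from Section 3 on.

**Theorem 2.1.** *Suppose that two regular specifications, the second marked by primes, give the same law of $D^*$ and the same $\mathbb E(y\mid D^*)$.*

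*(a) They have the same number of topics. After relabeling, $\beta'=\beta$, and $W_k'$ is a constant multiple of $W_k$ for every active $k$.*

*(b) If all topics are active, then $A'=A$ and $G'=G$. Conversely, if some topic is inactive and $A$ has positive entries, then $A$ is not identified.*

*(c) Replace (1) by $\mathbb E(y\mid W)=\chi(\eta)$, where $\chi$ is an unknown $C^1$ function with positive derivative that may differ between the specifications. If $\|\beta\|_0\ge3$, then (a) holds with $\beta'=\lambda\beta$ for some $\lambda>0$.*

The number three in (c) cannot be lowered, because $\log(W_1/W_2)$ is an increasing function of $\log\{W_1/(W_2+tW_1)\}$ for $t>0$.

### 2.2. A Dimension-Free Inverse Inequality

Fix a large constant $M$, and let $\mathcal P(K,p,s)$ consist of the specifications that satisfy the following conditions.

**(A1)** $\sigma_1(A)\le M\sigma_K(A)$, and each row of $A$ sums to at most $MK/p$.

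**(A2)** $x\in[1/M,M]^K$ almost surely, and $\operatorname{Cov}(x)\preceq MI$.

**(A3)** There is a random vector $\xi\in[1/M,M]^K$ such that the law of $\xi/\|\xi\|_1$ is at most $MG$. Given some latent variable $\zeta$, its coordinates are independent with densities $g_k\in C^4(\mathbb R)$ satisfying $\int (g_k^{(r)})^2/g_k\le M$ for $1\le r\le4$.

**(A4)** $|\alpha|+\|\beta\|_1\le M$, $\mathbf 1^\top\beta=0$ and $\|\beta\|_0\le s$.

Condition (A3) takes the place of a restricted eigenvalue condition. It asks that a fixed fraction of documents carry some independent variation in each weight. The law of $\zeta$ is arbitrary, so topics may be dependent, and neither $\zeta$ nor the $g_k$ is known. For fixed $K$, (A3) holds for some $M$ whenever $G$ has a density bounded below on some open set, however small.

An estimator reports coefficients $\hat\beta_j$ and linear functions $\hat W_j$ of $D^*$. We pad its list with zeros to length $K$. For a function $Z$ of a new document, put $\overline Z=Z/(\mathbb EZ^2)^{1/2}$, with $\overline 0=0$. The loss is

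$$\mathcal L=\min_{\pi}\sum_{k=1}^K\Big\{(\hat\beta_{\pi(k)}-\beta_k)^2+\mathbb E\big(\hat\beta_{\pi(k)}\overline{\hat W}_{\pi(k)}-\beta_k\overline W_k\big)^2\Big\}, \tag{2}$$

where $\pi$ ranges over permutations and $\mathbb E$ is over the new document. It measures exactly the quantities identified in Theorem 2.1(a).

**Theorem 2.2.** *Assume (A2)–(A4), and let $M_1\ge1$ and $t\le K$. Let $B\in\mathbb R^{t\times K}$ have all singular values in $[1/M_1,M_1]$. Let $\gamma_0\in\mathbb R$ and $\gamma\in\mathbb R^t$ satisfy $\mathbf 1^\top\gamma=0$ and $|\gamma_0|+\|\gamma\|_1\le M_1$. Put $\mathcal E=\{Bx\in[1/M_1,M_1]^t\}$ and*

$$\Delta^2=\mathbb E\Big[\Big\{\gamma_0+\sum_j\gamma_j\log(b_j^\top x)-f(x)\Big\}^2 1_{\mathcal E}\Big]+\mathbb P(\mathcal E^c).$$

*Then $\hat\beta_j=\gamma_j$ and $\hat W_j=b_j^\top x$ satisfy $\mathcal L\le C\Delta^2$, where $C$ depends only on $M$ and $M_1$.*

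Thus any well-conditioned log-contrast that predicts well must use approximately the true topics and coefficients. The proof rests on one identity. For $a=1,2$, the operator $F\mapsto(z^aF)^{(a+1)}$ annihilates $1$ and $1/z$, while

$$\frac{d^{a+1}}{dz^{a+1}}\,\frac{z^a}{bz+R}=-(a+1)!\,\frac{b\,R^a}{(bz+R)^{a+2}}. \tag{3}$$

Applied to a gradient, the operator removes the true model and leaves the contamination $R$ of each fitted topic by the other topics. For $a=2$, the sign of the result does not depend on $R$, so averaging over documents causes no cancellation.

## 3. Estimation

The estimator takes $K$, $M$ and an upper bound $s$ on the sparsity as inputs. The choice $s=K$ is allowed. There are three steps.

### 3.1. Compressing the Vocabulary

Split each auxiliary document at random into two halves, with word frequencies $D_i^{(1)}$ and $D_i^{(2)}$. Let $\hat U$ contain the top $K$ left singular vectors of
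$$\hat H=m^{-1}\sum_iD_i^{(1)}D_i^{(2)\top}.$$
Obtain $V\in\mathbb R^{p\times K}$ by projecting each row of $\sqrt{pK}\,\hat U$ onto the ball of radius $M^2K$.

A document is represented by $u=V^\top D^*=Tx$, where $T=V^\top A/K$. This step only has to make $T$ well conditioned. Whenever $T$ is invertible, $\eta$ is exactly a log-contrast of linear forms in $u$, with the same $\beta$. Errors in $V$ therefore cause no bias.

### 3.2. Correcting for Finite Documents

Let $d=\lceil10\log n\rceil$. Split labeled document $i$ at random into blocks $0,\dots,d$ of $\lfloor N/(d+1)\rfloor$ words each. Let $u_i^{(r)}$ be the average of the rows of $V$ over the words in block $r$. For a smooth function $F$, estimate $F(u_i)$ by

$$\Lambda_iF=\sum_{r=0}^d\frac1{r!}\nabla^rF(u_i^{(0)})\big[u_i^{(1)}-u_i^{(0)},\dots,u_i^{(r)}-u_i^{(0)}\big].$$

### 3.3. Estimating the Coefficients and Topics

Let $\Theta$ consist of the triples $\vartheta=(\gamma_0,\gamma,B)\in\mathbb R\times\mathbb R^s\times\mathbb R^{s\times K}$ such that $\mathbf 1^\top\gamma=0$, $|\gamma_0|+\|\gamma\|_1\le2M$, and the singular values of $B$ lie in $[1/(4M),4M]$. Define

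$$f_\vartheta(u)=\gamma_0+\sum_{j=1}^s\gamma_j\log(b_j^\top u),\qquad \mathcal U_r(\vartheta)=\{u:Bu\in[1/(rM),rM]^s\}.$$

Let $\hat\vartheta=(\hat\alpha,\hat\beta,\hat B)$ minimize

$$L_n(\vartheta)=\frac1n\sum_{i=1}^n\Lambda_i\{\psi(f_\vartheta)-y_if_\vartheta\} \tag{4}$$

over those $\vartheta\in\Theta$ for which every $u_i^{(0)}$ lies in $\mathcal U_2(\vartheta)$. Report $\hat\beta_j$ and $\hat W_j=\hat b_j^\top V^\top D^*$. If no $\vartheta$ is feasible, report zeros.

## 4. Estimation Optimality

For a sufficiently large constant $C_0$, we assume

$$N\ge C_0\,sK^2\log^2n,\qquad m\ge C_0K^3(1+p/N)\log^2(mnp). \tag{5}$$

Documents may thus be much shorter than both $p$ and $\sqrt n$.

**Theorem 4.1.** *Under (5), for $n\ge2$,*
$$\sup_{\mathcal P(K,p,s)}\mathbb E\,\mathcal L\le C\,\frac{sK\log n}{n}.$$

**Theorem 4.2.** *Let $M$ exceed an absolute constant, and suppose that $3\le K\le p$, $2\le s\le K$ and $n\ge Cs^4K^2$. For every $m$ and $N$,*
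$$\inf_{\text{estimators}}\ \sup_{\mathcal P(K,p,s)}\mathbb E\,\mathcal L\ge c\,\frac{sK}{n}.$$
*This remains true if every $D_i^*$, and the law of $D^*$, is revealed.*

All the models in the proof of Theorem 4.2 generate the same law of text. In particular, no unsupervised method is consistent for the topics over $\mathcal P(K,p,s)$.

## 5. Statistical Inference without Anchor Words

The factor $K$ in Section 4 is the cost of learning the active topics. It does not enter the asymptotic variance of the coefficients.

Let $s=\|\beta\|_0\ge2$, and suppose that $\tau$ is known or consistently estimated. Define $\hat\nu_j$ through the weighted least squares problem

$$\frac{\tau}{\hat\nu_j}=\min\ \frac1n\sum_{i=1}^n\psi''\{f_{\hat\vartheta}(u_i^{(0)})\}\Big[\sum_{r=1}^s\Big\{t_r\log(\hat b_r^\top u_i^{(0)})+\frac{a_r^\top u_i^{(0)}}{\hat b_r^\top u_i^{(0)}}\Big\}\Big]^2. \tag{6}$$

The minimum is over $a_r\in\mathbb R^K$ and $t\in\mathbb R^s$ with $\mathbf 1^\top t=0$ and $t_j=1$. The ratio terms account for the uncertainty in the topics. Put $\kappa=K/\min\{1,\min_{\beta_k\ne0}|\beta_k|\}$.

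**Theorem 5.1.** *There is an absolute constant $a_0$ with the following property. Consider any sequence of models in $\mathcal P(K,p,s)$ that satisfies (5) and $\kappa^{a_0}\log^2n=o(n\wedge N)$. With probability tending to one, the fitted topics can be matched with the active topics so that $\max_k\mathbb E(\overline{\hat W}_k-\overline W_k)^2=o(1)$. Under this matching, for each active $k$,*

$$\frac{\sqrt n(\hat\beta_k-\beta_k)}{\sqrt{\hat\nu_k}}\ \Rightarrow\ \mathcal N(0,1),$$

*and $c\le\hat\nu_k\le C$ with probability tending to one. Moreover, $\|\hat\beta-\beta\|^2=O_P(s/n)$.*

Consequently $\hat\beta_k\pm z_{q/2}\sqrt{\hat\nu_k/n}$ has asymptotic coverage $1-q$, where $z_{q/2}$ is the upper $q/2$ normal quantile. If $s$ is unknown, one can first fit with $s=K$ and count the coefficients exceeding $n^{-1/4}$ in absolute value. By Theorem 4.1, this count is consistent under the conditions of Theorem 5.1, taking $a_0\ge4$.

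## 6. Semi-Supervised Estimation of the Topic Matrix

Suppose that all topics are active. Compute $V$ from half of the auxiliary documents. From the other half, compute
$$\hat\Psi=\frac2m\sum_iD_i^{(1)}(V^\top D_i^{(2)})^\top.$$
Let $\hat A$ be $\hat\Psi(\hat BV^\top\hat\Psi)^{-1}$ with each column divided by its sum.

**Theorem 6.1.** *Fix $K\ge3$ and a sufficiently large $M$, and consider the models in $\mathcal P(K,p,K)$ with $\min_k|\beta_k|\ge1/M$. Suppose that $m\ge n\to\infty$, that $N/\log^2n\to\infty$, and that (5) holds. Then, uniformly and up to a permutation of columns,*

$$\|\hat A-A\|_1=O_P(r_n),\qquad r_n=\sqrt{\frac{p}{mN}}+\frac1{\sqrt n}.$$

*For every estimator, there is a model in this class under which the error exceeds $cr_n$ with probability at least $c$. Here constants may depend on $K$.*

The first term is, up to logarithms, the optimal rate under anchor words (Ke and Wang, 2024). So about $mN/p$ labels, the average number of occurrences of a word in the corpus, are enough to attain that rate without them.

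## 7. Discussion

In the log-contrast model, a single scalar label per document removes the ambiguity in the topics that affect it. Not having anchor words costs only a constant factor in the asymptotic standard errors of the coefficients.

The results have limits. Problem (4) is nonconvex. For fixed $K$ it has fixed dimension, and the proof of Theorem 4.1 applies equally to minimization over a grid of mesh $n^{-4}$, which takes polynomial time. We do not give an algorithm that is polynomial in $K$. We have not optimized $a_0$, the conditions (5), or the range of $n$ in Theorem 4.2.

Our assumptions are also not nested with those of Wu et al. (2024). We drop anchor words, but the quantitative results exclude zero weights, bound $\|\beta\|_1$, and require (A3). Estimation with an unknown link, which Theorem 2.1(c) shows to be identified, remains open.

## Supplement: Proofs

Besides elementary moment and concentration inequalities, we use three standard results.

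* **Matrix Bernstein** (Tropp, 2012). Let $Y_i$ be i.i.d. $p\times p$ matrices with $\|Y_i\|\le R$ and $\|\mathbb EY_iY_i^\top\|\vee\|\mathbb EY_i^\top Y_i\|\le v$. With probability at least $1-2pe^{-t}$, we have $\|m^{-1}\sum_{i\le m}Y_i-\mathbb EY_1\|\le C(\sqrt{vt/m}+Rt/m)$.
* **Subspace perturbation** (Wedin, 1972). Let $H$ have rank $K$, and let $U,\hat U$ contain the top $K$ left singular vectors of $H,\hat H$. Then $\|\hat U-UO\|\le C\|\hat H-H\|/\sigma_K(H)$ for some orthogonal $O$.
* **Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Suppose that laws indexed by $\{\pm1\}^r$ have Kullback–Leibler divergence at most 1 between neighbors. Then every estimator has maximal expected Hamming error at least $cr$.

### S.1. Proof of Theorem 2.1

Since $G$ is non-singular, the support of $D^*$ spans the column space of $A$, and likewise that of $A'$. Hence the numbers of topics agree. Also $A=A'B$ and $W'=BW$, for an invertible $B$ with $\mathbf 1^\top B=\mathbf 1^\top$. As functions of $w$, the two linear predictors are homogeneous of degree zero, with gradients

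$$\Phi(w)=\sum_k\frac{\beta_ke_k}{w_k},\qquad \Phi'(w)=\sum_j\frac{\beta_j'b_j}{b_j^\top w}.$$

The two regression functions agree on a subset of $\{w>0,Bw>0\}$ of positive Lebesgue measure. Their gradients therefore agree almost everywhere on that subset.

(a) The links are equal and strictly increasing, so $\Phi=\Phi'$ on a set of positive measure, and hence as rational functions. The $j$th coordinate of $B^{-\top}\Phi'$ is $\beta_j'/b_j^\top w$, whereas $B^{-\top}\Phi$ has poles only on coordinate hyperplanes. If $\beta_j'\ne0$, it follows that $b_j$ is a multiple of some $e_{k(j)}$. The indices $k(j)$ are distinct because $B$ is invertible. Thus $\Phi'=\sum_j\beta_j'e_{k(j)}/w_{k(j)}$, and comparison with $\Phi$ proves (a).

(b) If all topics are active, $B$ is diagonal after relabeling, and $\mathbf 1^\top B=\mathbf 1^\top$ gives $B=I$. If $\beta_l=0$, choose $k\ne l$ and a small $t>0$, and set
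$$W_k'=(1-t)W_k,\qquad W_l'=W_l+tW_k,\qquad A_k'=\frac{A_k-tA_l}{1-t},\qquad \alpha'=\alpha-\beta_k\log(1-t),$$
where $A_k$ is column $k$ of $A$. Leave everything else unchanged. This regular specification has the same $D^*$ and $\eta$, and $A'$ is not a column permutation of $A$.

(c) Now $\Phi'$ is a positive multiple of $\Phi$ at each point of a set of positive measure. Hence $\beta'\ne0$, and $\Phi$ and $\Phi'$ are parallel as rational functions. Let $S,S'$ be the supports of $\beta,\beta'$, and consider the polynomial vectors
$$P=\Phi\prod_{k\in S}w_k,\qquad P'=\Phi'\prod_{j\in S'}b_j^\top w.$$
The entries of $P$ have no common nonconstant factor. The same is true of $B^{-\top}P'$, and so of $P'$. By unique factorization, $P'$ is a constant multiple of $P$. Comparing degrees gives $|S'|=|S|$.

The zero set of $P$ is the union of the subspaces $\{w_k=w_l=0\}$ over pairs in $S$. That of $P'$ is the union of $\{b_i^\top w=b_j^\top w=0\}$ over pairs in $S'$. These two finite families of subspaces must coincide. Taking orthogonal complements, the planes $\operatorname{span}(e_k,e_l)$ coincide with the planes $\operatorname{span}(b_i,b_j)$.

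When $|S|\ge3$, the lines that arise as intersections of two such planes are exactly $\mathbb Re_k$ for $k\in S$. They are also exactly $\mathbb Rb_j$ for $j\in S'$. After relabeling, $\Phi'=\sum_{k\in S}\beta_k'e_k/w_k$, which gives $\beta'=\lambda\beta$ with $\lambda>0$. ∎

### S.2. Proof of Theorem 2.2

Here constants may also depend on $M_1$. Since $\mathcal L\le C$, we may assume that $\Delta$ is below a small constant.

**Preliminaries.** Put $\mu=\mathbb Ex$ and $\|v\|_G^2=\mathbb E(v^\top x)^2$. Write $\xi=\lambda\tilde x$, where $\tilde x=K\xi/\|\xi\|_1$ and $\lambda\in[1/M,M]$. The law of $\tilde x$ is at most $M$ times that of $x$.

Given $\zeta$, each $\xi_k$ has variance at least $1/M$, by the Cramér–Rao inequality. So $v^\top\xi$ has conditional second moment at least $\|v\|^2/M$. By independence and boundedness, its conditional fourth moment is at most $C$ times the square of its second moment. The Paley–Zygmund inequality and (A2) give

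$$\mathbb P(|v^\top\xi|\ge c\|v\|)\ge c,\qquad c\|v\|^2\le\|v\|_G^2\le M\|v\|^2+(v^\top\mu)^2. \tag{7}$$

Since $\mathbb P(\mathcal E)\ge1/2$, Chebyshev's inequality gives $|b_j^\top\mu|\le C$. Hence $c\le\|b_j\|_G\le C$.

Let $\tilde{\mathcal E}=\{B\tilde x\in[1/M_1,M_1]^t\}$, so that $q:=\mathbb P(\tilde{\mathcal E}^c)\le M\Delta^2$. Fix a smooth compactly supported function $\ell$ that equals $\log$ on a neighborhood of $[1/(MM_1),MM_1]$. Put
$$z_j=b_j^\top\xi,\qquad h(\xi)=\gamma_0+\sum_j\gamma_j\ell(z_j)-f(\xi).$$
On $\tilde{\mathcal E}$ we have $c\le z_j\le C$. On that event $h(\xi)$ is the prediction error at $\tilde x$, because $\gamma$ and $\beta$ both sum to zero. Everywhere, $|h(\xi)|\le C$. Thus $\mathbb Eh^2\le C\Delta^2$.

**Step 1: a Bessel inequality.** For $a\in\{0,1,2\}$, define $\mathcal D_{a,k}F=\partial_k^{a+1}(\xi_k^aF)$. Integration by parts gives $\mathbb E(\mathcal D_{a,k}\partial_lh\mid\zeta)=(-1)^a\mathbb E(h\,t_{kl}\mid\zeta)$, where

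$$t_{kl}=\frac{\xi_k^ag_k^{(a+1)}(\xi_k)}{g_k(\xi_k)}\cdot\frac{g_l'(\xi_l)}{g_l(\xi_l)}\quad(k\ne l),\qquad t_{kk}=\frac{\partial_k\{\xi_k^ag_k^{(a+1)}(\xi_k)\}}{g_k(\xi_k)}.$$

Each univariate factor has conditional mean zero, since $\int z^ag_k^{(a+1)}(z)\,dz=0$ and derivatives integrate to zero. Each has second moment at most $C$, by (A3). The three families $\{t_{kl}:k<l\}$, $\{t_{kl}:k>l\}$ and $\{t_{kk}\}$ are therefore each orthogonal given $\zeta$. Bessel's inequality, followed by Jensen's inequality in $\zeta$, yields

$$\sum_{k,l}(\mathbb E\,\mathcal D_{a,k}\partial_lh)^2\le C\Delta^2. \tag{8}$$

**Step 2: each fitted topic is close to a true topic.** Let $a\in\{1,2\}$. Since $\partial_lf=\beta_l/\xi_l$, we have $\mathcal D_{a,k}\partial_lf=0$ for all $k$ and $l$. Hence
$$\mathbb E\,\mathcal D_{a,k}\partial_lh=(B^\top Y)_{lk},\qquad Y_{jk}=\gamma_j\,\mathbb E\,\mathcal D_{a,k}\ell'(z_j).$$
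The lower bound on the singular values of $B$, together with (8), gives $\|Y\|_F\le C\Delta$.

Put $R_{jk}=z_j-b_{jk}\xi_k$. On $\tilde{\mathcal E}$, identity (3) gives $\mathcal D_{a,k}\ell'(z_j)=-(a+1)!\,b_{jk}R_{jk}^az_j^{-a-2}$. Off $\tilde{\mathcal E}$, its absolute value is at most $C|b_{jk}|$, because at least one derivative falls on $\ell'(z_j)$. Since $\sum_{j,k}\gamma_j^2b_{jk}^2q^2\le C\Delta^2$, we obtain

$$\sum_{j,k}\gamma_j^2b_{jk}^2\big\{\mathbb E(R_{jk}^az_j^{-a-2}1_{\tilde{\mathcal E}})\big\}^2\le C\Delta^2,\qquad a=1,2. \tag{9}$$

Let $k(j)$ maximize $|b_{jk}|$. Write $c_j=b_{j,k(j)}$ and $v_j=b_j-c_je_{k(j)}$. For $l\ne k(j)$, we have $\|b_j-b_{jl}e_l\|^2\ge\|b_j\|^2/2\ge c$. By (7) and the smallness of $q$, it follows that $\mathbb E(R_{jl}^2z_j^{-4}1_{\tilde{\mathcal E}})\ge c$. So (9) with $a=2$ gives

$$\sum_j\gamma_j^2\|v_j\|^2\le C\Delta^2. \tag{10}$$

For $k=k(j)$, we have $R_{jk}=\lambda v_j^\top\mu+\lambda v_j^\top(\tilde x-\mu)$. By (A2),
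$$|\mathbb E(R_{jk}z_j^{-3}1_{\tilde{\mathcal E}})|\ge c|v_j^\top\mu|-C\|v_j\|.$$
Then (9) with $a=1$, together with (10), gives $\sum_j\gamma_j^2c_j^2(v_j^\top\mu)^2\le C\Delta^2$. Since $|v_j^\top\mu|\le C$, (10) gives the same bound with $\|v_j\|^2$ in place of $c_j^2$. Add the two bounds and use $c_j^2+\|v_j\|^2\ge c$. With (7) and (10), this gives

$$\sum_j\gamma_j^2\|v_j\|_G^2\le C\Delta^2. \tag{11}$$

**Step 3: the coefficients.** Let $J=\{j:\|v_j\|_G\le c_0\}$ for a small constant $c_0$. For $j\in J$ we have $c_j>0$, since otherwise $v_j^\top x\ge1/M_1$ on $\mathcal E$. The map $j\mapsto k(j)$ is injective on $J$. Indeed, $k(i)=k(j)$ implies $c_jb_i-c_ib_j=c_jv_i-c_iv_j$, which for $i\ne j$ contradicts the singular value bound.

Extend $k(\cdot)$ from $J$ to an injection $\pi$ of $\{1,\dots,t\}$. For $j\notin J$, redefine $c_j=0$ and $v_j=b_j$. Inequality (11) still holds, because the old $\|v_j\|_G$ exceeded $c_0$ and the new one is at most $C$. Now $b_j=c_je_{\pi(j)}+v_j$ for all $j$. The matrix $B_0$ with rows $c_je_{\pi(j)}^\top$ has $\|B_0\|\le C$.

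Let $\Gamma=\operatorname{diag}\{-\gamma_j\mathbb E\ell''(z_j)\}$. Inequality (8) with $a=0$ states that
$$\|B^\top\Gamma B-\operatorname{diag}(\beta_k\mathbb E\xi_k^{-2})\|_F\le C\Delta.$$
By (7) and (11),
$$\|B^\top\Gamma B-B_0^\top\Gamma B_0\|_F\le C\|\Gamma(B-B_0)\|_F\le C\Delta.$$
The matrix $B_0^\top\Gamma B_0$ is diagonal, and vanishes outside the range of $\pi$. On $\tilde{\mathcal E}$, we have $c_j^2/z_j^2=\xi_{\pi(j)}^{-2}(1-v_j^\top\xi/z_j)^2$ and $|v_j^\top\xi|\le C$. Its entry at $\pi(j)$ is therefore
$$\gamma_j\{\mathbb E\xi_{\pi(j)}^{-2}+O(\|v_j\|_G+q)\}.$$
Let $\gamma^\pi\in\mathbb R^K$ have $\gamma_j$ at position $\pi(j)$ and zeros elsewhere. Since $\mathbb E\xi_k^{-2}\ge c$, we conclude that

$$\|\gamma^\pi-\beta\|^2+\sum_j\gamma_j^2\|v_j\|_G^2\le C\Delta^2. \tag{12}$$

Finally, the $L^2$ distance between $\overline{b_j^\top x}$ and $\overline W_{\pi(j)}$ is at most $2\|v_j\|_G/\|b_j\|_G$. So (12) implies $\mathcal L\le C\Delta^2$. ∎

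### S.3. Two Lemmas

**Lemma S.1.** *Under (A1)–(A3) and (5), with probability at least $1-C/n$, the singular values of $T$ lie in $[1/(2M),2M]$.*

*Proof.* The row and column sums of $A$ give $K/p\le\sigma_1(A)^2\le MK/p$, so $\sigma_K(A)\ge M^{-1}\sqrt{K/p}$. By (7), the matrix $H=\mathbb E\hat H=A\,\mathbb E(WW^\top)A^\top$ has $\sigma_K(H)\ge c/(pK)$. Its left singular vectors $U$ span the columns of $A$. The rows of $U$ have norm at most $(MK/p)/\sigma_K(A)\le M^2\sqrt{K/p}$.

Let $t=\log(mnp)$ and $R=C(1/p+t/N)$. The entries of $D^*$ are at most $M^2/p$. By Bernstein's inequality, each half-document satisfies $\|D\|^2\le\max_jD_j\le R$, except with probability $(mnp)^{-5}$. Also $\mathbb EDD^\top\preceq\mathbb E\operatorname{diag}(D)\preceq(M^2/p)I$.

Set a summand of $\hat H$ to zero when either half violates the bound $R$. This changes its mean by at most $2(mnp)^{-5}$ in norm. Matrix Bernstein with $v=M^2R/p$ shows that, with probability at least $1-C/n$,
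$$\|\hat H-H\|\le C\Big(\sqrt{\frac{Rt}{mp}}+\frac{Rt}m\Big)\le\frac{C}{\sqrt{C_0}\,pK^{3/2}}.$$
For large $C_0$, it follows that $\|\hat U-UO\|_F\le1/2$. Projecting rows onto a ball that contains the rows of $UO$ does not increase this distance. So $V^\top U/\sqrt{pK}$ has singular values in $[1/2,3/2]$. The claim follows from $T=(V^\top U)(U^\top A)/K$. ∎

From now on, condition on a $V$ for which Lemma S.1 holds. We may assume that $n$ is large and $sK\le n$, since Theorem 4.1 is otherwise trivial.

The rows of $V$ have norm at most $M^2K$. By the bounded differences inequality, each block satisfies
$$\|u_i^{(r)}-u_i\|\le\delta:=CK\log n/\sqrt N,$$
except with conditional probability $n^{-10}$ given $W_i$. By (5), $s\delta^2$ is as small a constant as we wish.

Given $W_i$, replace the law of each block by its law conditional on this bound. This changes the law of the data by at most $1/n$ in total variation, so we may work under the new law. Given $W_i$, the blocks remain i.i.d. and independent of $y_i$. Their common mean $u_i'$ satisfies $\|u_i'-u_i\|\le\min(\delta,Cn^{-9})$.

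**Lemma S.2.** *Let $\rho$ be a constant with $2e^2\delta\le\rho$. Let $F$, which may depend on $y_i$, be holomorphic on the complex ball of radius $\rho$ about $u_i^{(0)}$, with $\|\nabla F\|\le H$ there. Then*
$$|\Lambda_iF|\le C\sup|F|,\qquad|\Lambda_iF-F(u_i)|\le CH\delta,\qquad|\mathbb E(\Lambda_iF\mid W_i,u_i^{(0)},y_i)-F(u_i)|\le CHn^{-9}.$$

*Proof.* For unit vectors $v_l$, apply Cauchy's inequality to $(z_1,\dots,z_r)\mapsto F(u_i^{(0)}+\sum_lz_lv_l)$ on the polydisc of radius $\rho/r$. Since $r^r/r!\le e^r$, the term of order $r\ge1$ in $\Lambda_iF$ is at most
$$(2e\delta/\rho)^r\sup|F-F(u_i^{(0)})|.$$
Summing over $r$ gives the first two bounds. By independence of the blocks, the conditional mean is the Taylor polynomial of degree $d$ about $u_i^{(0)}$, evaluated at $u_i'$. This is within $CHe^{-d}$ of $F(u_i')$, which is within $CHn^{-9}$ of $F(u_i)$. ∎

### S.4. Proof of Theorem 4.1

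Let $b_k^{*\top}$ be the rows of $T^{-1}$. Choosing $s$ of them that cover the support of $\beta$ gives a feasible $\vartheta^*$ with $f_{\vartheta^*}(u)=\eta$.

Suppose that $\vartheta\in\Theta$ and $u^{(0)}\in\mathcal U_3(\vartheta)$. For a small constant $\rho$, all the forms $b_j^\top z$ and $b_k^{*\top}z$ have real part at least $c$ on the complex ball of radius $\rho$ about $u^{(0)}$. The function $\psi$ is analytic near every compact real interval. So $f_\vartheta$ and $\psi(f_\vartheta)$ are holomorphic on this ball, with bounded values and gradients.

**A fixed parameter.** Fix $\vartheta\in\Theta$. Put $h=f_\vartheta-f_{\vartheta^*}$ and $\mathcal J=\{u^{(0)}\in\mathcal U_3(\vartheta)\}$, and define
$$F=\psi(f_\vartheta)-\psi(f_{\vartheta^*})-yh,\qquad Z=1_{\mathcal J}\Lambda F+1_{\mathcal J^c},\qquad \Delta_\vartheta^2=\mathbb E\{h(u)^21_{\mathcal J}\}+\mathbb P(\mathcal J^c).$$
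Strong convexity of $\psi$ on bounded sets gives $\mathbb E\{F(u)\mid W,u^{(0)}\}\ge ch(u)^2$ on $\mathcal J$. By Lemma S.2,
$$\mathbb EZ\ge c\Delta_\vartheta^2-Cn^{-9}.$$
On the ball, $\|\nabla F\|\le C(1+|y|)\{|h(u)|+\sup\|\nabla h\|\}$. Lemma S.2 therefore also gives $|Z|\le(1+|y|)Q$, where
$$Q=C1_{\mathcal J}\{|h(u)|+\delta\sup\|\nabla h\|\}+1_{\mathcal J^c}\le C.$$

We claim that $\mathbb EQ^2\le C\Delta_\vartheta^2$. This is immediate unless $\Delta_\vartheta$ is small. In that case, apply (12) to the matrix $BT$ with $M_1=8M^2$. We have $\Delta\le C\Delta_\vartheta$, because $\mathcal J\subset\mathcal E$ and $h$ is bounded on $\mathcal E$. Writing $b_j=c_jb^*_{\pi(j)}+\tilde v_j$ with $\tilde v_j=T^{-\top}v_j$, we have
$$\frac{b_j}{b_j^\top z}-\frac{b^*_{\pi(j)}}{b_{\pi(j)}^{*\top}z}=\frac{\tilde v_j\,(b_{\pi(j)}^{*\top}z)-b^*_{\pi(j)}\,(\tilde v_j^\top z)}{(b_j^\top z)(b_{\pi(j)}^{*\top}z)}.$$
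Hence, on $\mathcal J$,
$$\sup\|\nabla h\|\le C\|\gamma^\pi-\beta\|+C\sum_j|\gamma_j|(\|v_j\|+|v_j^\top x|).$$
By (7) and (12), the right side has $L^2$ norm at most $C\sqrt s\,\Delta_\vartheta$. Since $s\delta^2\le1$, the claim follows.

Given $W$ and the words, $y$ is uniformly sub-exponential. Thus $\mathbb E|Z|^r\le r!\,C^r\Delta_\vartheta^2$ for $r\ge2$. If $\Delta_\vartheta^2\ge1/n$, Bernstein's inequality gives

$$\mathbb P\Big(n^{-1}\sum_iZ_i\le c\Delta_\vartheta^2\Big)\le\exp(-cn\Delta_\vartheta^2). \tag{13}$$

**Uniformity.** Take an $n^{-4}$-net of $\Theta$ in the Euclidean norm, of size at most $\exp(CsK\log n)$. Put $\epsilon_n^2=C_1sK\log n/n$ with $C_1$ large. By (13), with probability at least $1-1/n$, every net point with $\Delta_\vartheta\ge\epsilon_n$ has $n^{-1}\sum_iZ_i>1/n$.

Let $\vartheta$ be the net point nearest to $\hat\vartheta$. Since $\|u_i^{(0)}\|\le C\sqrt K$, every $u_i^{(0)}$ lies in $\mathcal U_3(\vartheta)$. By the first bound of Lemma S.2,
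$$\frac1n\sum_iZ_i=L_n(\vartheta)-L_n(\vartheta^*)\le L_n(\vartheta)-L_n(\hat\vartheta)\le\frac{C\sqrt K}{n^5}\sum_i(1+|y_i|).$$
By Markov's inequality, this is at most $1/n$ except with probability $C/n$. Hence $\Delta_\vartheta<\epsilon_n$.

For a new document in $\mathcal J$, we have $u\in\mathcal U_5(\hat\vartheta)$ and $|f_{\hat\vartheta}(u)-f_\vartheta(u)|\le1/n$. So the quantity $\Delta$ of Theorem 2.2, evaluated at $(\hat\alpha,\hat\beta,\hat BT)$, satisfies

$$\Delta\le C\epsilon_n\quad\text{with probability at least }1-C/n. \tag{14}$$

Theorem 2.2 and the deterministic bound $\mathcal L\le C$ complete the proof. ∎

### S.5. Proof of Theorem 4.2

**Construction.** Let $q=\lfloor\min(s/2,K/3)\rfloor$, so that $q\ge s/6$. Put $b=1/(2q)$ and $\epsilon=c_1/(b\sqrt n)$, where $c_1$ is a small constant. By the assumption on $n$, $qK\epsilon$ is as small a constant as we wish.

Take $\alpha=0$ and $\beta=b\sum_{j\le q}(e_j-e_{q+j})$. For $\omega\in\{\pm1\}^{q\times(K-2q)}$, let
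$$E_\omega=\epsilon\sum_{j\le q}\sum_{l>2q}\omega_{jl}(e_j-e_{q+j})e_l^\top.$$
Then $\mathbf 1^\top E_\omega=0$, $E_\omega^2=0$ and $\|E_\omega\|\le K\epsilon$.

Let $g$ be the Beta$(10,10)$ density moved to $[1,2]$. Let $\xi^0$ have independent coordinates. Those with index above $2q$ have density $g$, and the first $2q$ have density proportional to $g+2K\epsilon\|g'\|_\infty1_{[1/2,5/2]}$. Put $W^0=\xi^0/\|\xi^0\|_1$.

Choose $K$ disjoint sets of $\lfloor p/K\rfloor$ words. Let column $k$ of $A^0$ be the average of the uniform law on the $k$th set and the uniform law on all words. Model $\omega$ is
$$W^\omega=(I+E_\omega)W^0,\qquad A^\omega=A^0(I-E_\omega).$$
Under every $\omega$, we have $D^*=A^0W^0$.

**The models lie in the class.** The eigenvalues of $A^{0\top}A^0$ lie in $[K/(4p),5K/(4p)]$. The entries of $A^0$ are at least $1/(2p)$, and those of $A^0E_\omega$ are at most $K\epsilon/p$ in absolute value. So $A^\omega$ is a topic matrix satisfying (A1).

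The vector $(I+E_\omega)\xi^0$ has the same sum as $\xi^0$. It is obtained by shifting each of the first $2q$ coordinates by at most $2K\epsilon$, by an amount that depends only on the remaining coordinates. Its density is therefore at least $(1+CK\epsilon)^{-2q}g^{\otimes K}\ge g^{\otimes K}/2$. This proves (A3).

Its coordinates lie in $[1/4,3]$. The partial derivative of $Kv^\top W^0$ in $\xi_l^0$ is bounded by $C(|v_l|+\|v\|/\sqrt K)$, so the Efron–Stein inequality gives $\operatorname{Cov}(KW^0)\preceq CI$. Since $\|E_\omega\|\le1$, this proves (A2). The same arguments apply to $W^0$ itself, and (A4) is clear.

**Information and separation.** For neighboring $\omega$, the linear predictors differ by at most $Cb\epsilon$ at every $D^*$. The divergence between the two samples is at most $Cnb^2\epsilon^2\le1$, even if $D_i^*$ is revealed.

The square root of (2) is a pseudometric on lists of coefficients and functions of $D^*$. Compare models $\omega$ and $\omega'$, and consider a topic $j\le q$ of the first. There are three cases.

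* If it is matched to a topic with a different coefficient, it contributes at least $b^2$.
* If it is matched to a different topic with the same coefficient, it contributes at least $cb^2$, by (7) for $W^0$.
* If it is matched to topic $j$, the coefficient vectors of the two normalized weights, as linear functions of $KW^0$, differ by at least $c\epsilon$ at each $l$ with $\omega_{jl}\ne\omega'_{jl}$. By (7), it contributes at least $cb^2\epsilon^2$ for each such $l$.

Since $K\epsilon^2\le1$, the loss between the two models is at least $cb^2\epsilon^2$ times their Hamming distance. Project any estimator onto the nearest model and apply Assouad's lemma. The risk is at least $cb^2\epsilon^2q(K-2q)\ge csK/n$. ∎

### S.6. Proof of Theorem 5.1

Write $\mathsf P$ for any bound of the form $C\kappa^r$ with $r$ an absolute constant. Only finitely many such bounds occur. Put $\iota_n=\delta+\sqrt{\log n/n}$, and choose $a_0$ so large that $\mathsf P\iota_n\to0$ for each of them.

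**Local coordinates.** Let $S$ be the support of $\beta$. With $x=T^{-1}u$, define
$$f_\theta(u)=\gamma_0+\sum_{k\in S}\gamma_k\log\Big(x_k+\sum_{l\ne k}E_{kl}x_l\Big),\qquad\theta=(\gamma_0,\gamma,E),\quad\mathbf 1^\top\gamma=0.$$
This parameter ranges over a linear space of dimension $sK$, and derivatives are taken within that space. The truth is $\theta^*=(\alpha,\beta_S,0)$. Every $\theta$ within $c/\sqrt K$ of $\theta^*$ is feasible in (4). For such $\theta$, on the complex balls of Section S.4, the first three $\theta$-derivatives of $\psi(f_\theta)-yf_\theta$ and their $u$-gradients are bounded by $\mathsf P(1+|y|)$.

By (12) and (14), with probability tending to one, $\pi$ maps the fitted topics onto $S$ and $\|v_j\|_G\le\mathsf P\epsilon_n$ for all $j$. This gives the asserted matching, and $c\le c_j\le C$. Divide each $\hat b_j$ by $c_j$ and absorb the logarithms of these factors in the intercept. We obtain a $\hat\theta$ with $f_{\hat\theta}=f_{\hat\vartheta}$.

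The components $\gamma$ and $E$ of $\hat\theta$ are within $\mathsf P\epsilon_n$ of the truth. By (14), so is its intercept. Thus $\|\hat\theta-\theta^*\|\le\mathsf P\iota_n$. In particular, $\hat\theta$ is an interior minimizer, and $\nabla L_n(\hat\theta)=0$.

**Information.** Let $\phi=\nabla_\theta f_{\theta^*}(u)$ and $\mathcal I=\mathbb E\{\psi''(\eta)\phi\phi^\top\}$. Apply (12) to $\theta^*+\epsilon t$, where $t=(t_0,t_\gamma,t_E)$, and let $\epsilon\to0$. For small $\epsilon$, $\pi$ is the identity and $v_k$ is row $k$ of $\epsilon t_E$. Using (7), we obtain

$$t^\top\mathcal It\ge c\Big\{\|t_\gamma\|^2+\sum_{k,l}\beta_k^2(t_E)_{kl}^2\Big\}. \tag{15}$$

Also $|t_0|\le\{\mathbb E(t^\top\phi)^2\}^{1/2}+\mathsf P(\|t_\gamma\|+\|t_E\|_F)$. Hence $\|\mathcal I^{-1}\|\le\mathsf P$.

The entry of $\tau\mathcal I^{-1}$ that corresponds to $\gamma_k$ is
$$\nu_k=\tau\big/\min\{t^\top\mathcal It:(t_\gamma)_k=1\}.$$
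By (15), $\nu_k\le C$. Choosing $t_\gamma=e_k-e_{k'}$ for another $k'\in S$, with $t_0=0$ and $t_E=0$, gives $\nu_k\ge c$.

**Expansion.** Put $\varepsilon_i=y_i-\psi'(\eta_i)$. By Lemma S.2, summand $i$ of $\nabla L_n(\theta^*)$ equals $-\varepsilon_i\phi_i$ plus a remainder. The remainders are independent, are bounded by $\mathsf P\delta(1+|y_i|)$, and have means of norm at most $\mathsf Pn^{-9}$. Therefore
$$\sqrt n\,\nabla L_n(\theta^*)=-n^{-1/2}\sum_i\varepsilon_i\phi_i+O_P(\mathsf P\iota_n).$$
By Lemma S.2 and Chebyshev's inequality, $\nabla^2L_n(\theta^*)=\mathcal I+O_P(\mathsf P\iota_n)$. The bound on third derivatives extends this to the segment from $\theta^*$ to $\hat\theta$. Solving $\nabla L_n(\hat\theta)=0$ gives

$$\sqrt n(\hat\theta-\theta^*)=\mathcal I^{-1}n^{-1/2}\sum_i\varepsilon_i\phi_i+O_P(\mathsf P\iota_n), \tag{16}$$

with the remainder measured in Euclidean norm.

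Coordinate $\gamma_k$ of $\mathcal I^{-1}\varepsilon_i\phi_i$ has mean zero, variance $\nu_k$, and third absolute moment at most $\mathsf P$. Lyapunov's theorem gives $\sqrt{n/\nu_k}\,(\hat\beta_k-\beta_k)\Rightarrow\mathcal N(0,1)$. Since $\sum_k\nu_k\le Cs$, (16) also gives $\|\hat\beta-\beta\|^2=O_P(s/n)$.

**Variance estimation.** With probability tending to one, all $\hat\beta_k$ are nonzero, and $\hat b_k$ together with $\{b_l^*:l\ne k\}$ is a basis of $\mathbb R^K$. The functions in square brackets in (6) are then exactly the directional derivatives of $f_\theta$ at $\hat\theta$ whose $\gamma$-component has $j$th coordinate one. So $\hat\nu_k$ is $\nu_k$ with $\mathcal I$ replaced by its empirical version at $\hat\theta$ and $u_i^{(0)}$. That matrix is $\mathcal I+O_P(\mathsf P\iota_n)$. Since $\|\mathcal I^{-1}\|\le\mathsf P$, it follows that $\hat\nu_k/\nu_k\to1$ in probability. ∎

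### S.7. Proof of Theorem 6.1

**Upper bound.** Write $\hat\Psi=A\hat\Sigma+Z$, where $\hat\Sigma=(2/m)\sum_iW_i(V^\top D_i^{(2)})^\top$. Then $\hat\Sigma=\mathbb E(WW^\top)A^\top V+o_P(1)$, which has a bounded inverse by (7) and Lemma S.1.

Given $V$, the weights and the second halves, $Z$ is an average of independent centered terms. The rows of $V$ are bounded, so both $\mathbb E\|Z\|_F^2$ and $\mathbb E\|V^\top Z\|_F^2$ are at most $C/(mN)$. In particular, $\|Z\|_1=O_P(\sqrt{p/(mN)})$. Now
$$\hat\Psi(\hat BV^\top\hat\Psi)^{-1}=(A+Z\hat\Sigma^{-1})(K\hat BT+\hat BV^\top Z\hat\Sigma^{-1})^{-1}.$$
Here $\kappa$ is bounded, so (16) gives $\hat BT=\operatorname{diag}(c_j)+O_P(n^{-1/2})$ after relabeling, with $c\le c_j\le C$. Dividing the columns by their sums removes the diagonal factor and proves the bound.

**Lower bound.** Use the construction of Section S.5 with $q=1$ and $\epsilon=c/\sqrt n$, replacing $\beta$ by $(1,\dots,1,1-K)^\top$. The models $\omega$ and $-\omega$ have divergence at most 1. Their topic matrices are at $\ell_1$ distance at least $c\epsilon$ under every column permutation. The two-point bound gives the term $n^{-1/2}$.

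Next keep the law of $W^0$ and this $\beta$ fixed, and put $t=c\sqrt{p/(mN)}$, which is small by (5). On each of $\lfloor p/2\rfloor$ disjoint pairs of words, perturb the first column of $A^0$ by $\pm(t/p,-t/p)$. These matrices satisfy (A1). Even with all weights revealed, neighbors have divergence at most $C(m+n)Nt^2/p\le1$. Each sign change contributes $4t/p$ to the $\ell_1$ distance, and the identity is the best permutation.

By Assouad's lemma, the projection of any estimator onto this family has expected error at least $ct$ under some member. That error never exceeds $Ct$, so it exceeds $ct/2$ with probability at least a constant. By the triangle inequality, the error of the original estimator is at least half as large. ∎
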